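# Instance-Optimal Power for Interpretable Model Drift Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model may decay because the effect of some feature on its risk has changed. Panda et al. test for such a change with a maximum over the $2^{d-1}$ subsets of the other features, and they prove that this statistic diverges under any fixed alternative. We determine, up to absolute constants, how small a drift can be detected from two windows of size $n$, for every model and every pair of distributions. Our test controls false alarms at every $n$. It performs within a constant factor of the best test designed with knowledge of the distributions. For fixed error probabilities and variance scale, this holds once $n\ge e^{O(\sqrt d)}$, although the unknown covariance matrix may have rank $2^{d-1}$. The required window size is polynomial when the rank is. We also give a model on which the original statistic needs of order $\sqrt d$ times as many samples.

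## 1 Introduction

Data streams change over time, and the models that serve them lose accuracy. A practitioner then wants to know whether a change matters to the model, and which features are involved. The TRIPODD method of Panda et al. [1] treats both questions through the risk. It flags feature $k$ when the benefit of adding $k$ to some subset of features differs between the old and the new distribution.

The guarantee for TRIPODD, Theorem 4.3 of [1], says that under the alternative its statistic $\widehat c_n^k(h)$ exceeds any fixed threshold with probability tending to one. By the central limit theorem, the same is true under the null unless the loss differences are constant. A useful power guarantee must therefore refer to a calibrated test. The concentration bound in the proof of [1] yields such a test, which detects drifts of order $\sqrt{d/n}$. This rate ignores the strong dependence among the subset risks, which all come from one model.

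To exploit that dependence fully, a test must in some sense learn a covariance matrix with $2^{d-1}$ rows. Estimating it in spectral order requires at least as many samples as its rank. We show that far fewer samples suffice for optimal testing. Table 1 places the result among existing guarantees.

**Table 1.** Guarantees for testing that many mean differences vanish.

| Approach | Level at every $n$ | Covariance unknown | Optimal for each covariance |
|---|---|---|---|
| TRIPODD [1] | × | ✓ | × |
| Bootstrapped maxima [3, 4] | × | ✓ | × |
| Simultaneous intervals [5] | ✓ | ✓ | × |
| Gaussian shift theory [6, 7] | Gaussian data only | × | ✓ |
| OBeT (this paper) | ✓ | ✓ | ✓, up to constants |

Our contributions are as follows.

- We construct a test, Overlap BeTting (OBeT), with finite-sample level under the composite null of [1] and an explicit detection radius (Theorem 1).
- We prove a matching finite-sample lower bound for every model and every null pair of distributions (Theorem 2 and Corollary 3).
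- We show that optimal tests can be built from linear combinations of the $N=2^{d-1}$ subset losses with $\ell_1$ norm $e^{O(\sqrt{\log N})}$, at fixed error probabilities and variance scale (Lemmas 6 and 7). Entrywise covariance estimates are then enough.
- We show that the TRIPODD statistic can lose a factor of order $d^{1/4}$ in detection radius (Proposition 4).

## 2 Related Work

**Maximum statistics.** The statistic of [1] is a two-sample relative of marginal contribution importance [2]. Maxima of many sample means can be calibrated by the bootstrap [3, 4]. Su [5] gives finite-sample simultaneous intervals that adapt to unknown correlations. The radii obtained in this way are governed by a quantile of the Gaussian maximum, which can be much larger than the optimal testing radius.

**Instance-optimal testing.** Rates depending on the null distribution are known for identity and closeness testing in particular distances [9, 10, 11]. For Gaussian shifts with known covariance, the standard lower bound is the second-moment method [6]; see [8] for a geometric study. The closest result to ours is Theorem 2 of [7]. It compares the optimized second moment with the Hellinger affinity for a general set of Gaussian shifts, using a reverse Hölder inequality. Thus neither our complexity measure nor its sharpness in the Gaussian model is new. Our contribution is to attain it in finite samples, under a nonparametric composite null, with an unknown covariance whose rank may far exceed $n$.

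**Betting and other tools.** Our statistic mixes products of bets, as in [12]. The multivariate approach of [13] inflates the sample covariance until it dominates the true one, a step that we avoid. The quadratic correction in our products is inspired by Catoni [14]. Lemma 8 is in the spirit of reverse hypercontractivity, and Lemma 9 is an instance of it [15, 16]. The trigonometric identity in Lemma 6 is modeled on the IMS localization formula for Schrödinger operators [17].

## 3 Background and Preliminaries

**Notations.** Fix a model $h$, trained independently of the two windows, a loss $L$ with values in $[0,1]$, and a feature $k\in[d]$. Write $x\odot S$ for $x$ with the coordinates outside $S$ set to zero. For $z=(x,y)$ and each of the $N=2^{d-1}$ sets $S\subseteq[d]\setminus\{k\}$, let

$$g_S(z)=L(h(x\odot S),y)-L(h(x\odot(S\cup\{k\})),y).$$

The windows are independent i.i.d. samples $z_1,\dots,z_n\sim p$ and $z_1',\dots,z_n'\sim q$. Put $W_t=g(z_t)-g(z_t')\in[-2,2]^N$ and

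$$\theta=\mathbb EW_t,\qquad \Sigma=\operatorname{Cov}_p g+\operatorname{Cov}_q g,\qquad M=\mathbb EW_tW_t^\top=\Sigma+\theta\theta^\top .$$

The drift size of [1] is $d^k(h)=\|\theta\|_\infty$. Its statistic is $\widehat c_n^k(h)=n\|\overline W\|_\infty$, where $\overline W$ is the average of $W_1,\dots,W_n$.

Fix error probabilities $\alpha,\beta\in(0,1/4]$ and set

$$u=\log\frac1{\alpha\beta},\quad \ell=d+u,\quad \sigma^2=\max_S\Sigma_{SS},\quad D=\operatorname{rank}\Sigma,\quad \kappa=\min\{D+1,\;2^{50\sqrt d}\}.$$

Note that $u\ge\log 16$. We write $a\cdot b$ for the Euclidean product and $\langle a,b\rangle=a^\top\Sigma b$. For a random vector $a$ with independent copy $a'$, its *energy* is $\mathcal E(a)=\mathbb E\exp\langle a,a'\rangle$.

**Definition 3.1 (Overlap Width).** $\omega(\Sigma)$ is the supremum of the $r\ge0$ for which some finitely supported random vector $a\in\mathbb R^N$ satisfies $\|\Sigma a\|_\infty\ge r$ almost surely and $\mathcal E(a)\le e^u$.

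Informally, $\omega(\Sigma)/\sqrt n$ is the largest drift that can be hidden by choosing its direction at random. Lemma 5 gives

$$\sigma^2u\le\omega(\Sigma)^2\le\sigma^2\big(6u+3\sqrt{Du}\big).\tag{1}$$

## 4 OBeT: Methodology

We first define the statistic, then give the algorithm and its guarantees. All proofs are in the Appendix.

### 4.1 Hypothesis Testing Framework

We keep the hypotheses of [1], namely $\mathbf H_0:\theta=0$ and $\mathbf H_a:\theta\ne0$. The null allows $p\ne q$. We call $(p,q)$ a *null pair* if $\theta=0$. Let $B_\Lambda=\{b\in\mathbb R^N:\|b\|_1\le\Lambda\}$.

**Definition 4.1 (Witness).** An *$r$-witness* for a symmetric matrix $\Gamma$ is a finite measure $\mu$ on $B_\Lambda$ such that

$$\iint e^{b^\top\Gamma b'}\,d\mu(b)\,d\mu(b')\le1,\qquad \int e^{b\cdot\vartheta}\,d\mu(b)\ge e^{2u}\quad\text{whenever }\|\vartheta\|_\infty\ge r .$$

Witnesses exist for large $r$: put small equal masses on the vertices of $B_\Lambda$.

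**Definition 4.2 (Test Statistic).** Let $m=\lfloor n/2\rfloor$, $a=b/\sqrt{6m}$ and $a'=b'/\sqrt{6m}$. Define

$$K_w^\Gamma(b,b')=(1+a\cdot w)(1+a'\cdot w)+(a\cdot w)(a'\cdot w)+4a^\top\Gamma a',$$

$$Q(\mu,\Gamma)=\iint\prod_{t=m+1}^{2m}K^\Gamma_{W_t}(b,b')\,d\mu(b)\,d\mu(b').$$

### 4.2 Methodology

A coarse check catches large drifts. For smaller ones, the first half of the data selects a witness and the second half evaluates it.

> **Algorithm 1 (OBeT).**
> 1. Reject if $\|\overline W\|_\infty>3\sqrt{\ell/n}$. Otherwise, if $m<100\ell$, accept.
> 2. Compute $\widehat M=\frac1m\sum_{t\le m}W_tW_t^\top$, with entries rounded to multiples of $1/m$.
> 3. Set $\Lambda=\frac13(m/\ell)^{1/4}$. Choose an $r$-witness $\mu$ for $\widehat M$, where $r$ is the smallest positive multiple of $1/\Lambda$ for which one exists.
> 4. Reject if $Q(\mu,\widehat M)\ge e^{2u}$, and accept otherwise.

After rounding, $\widehat M$ takes finitely many values, so any fixed rule for choosing $\mu$ is measurable. The algorithm does not use $\Sigma$, $D$ or $\omega(\Sigma)$.

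### 4.3 Guarantees of Test Statistic

**Theorem 1 (Level and Power).** For all $n,h,p,q$, OBeT rejects with probability at most $\alpha$ under $\mathbf H_0$. It rejects with probability at least $1-\beta$ whenever

$$d^k(h)>\min\left\{6\sqrt{\frac\ell n},\;\;\frac{11\,\omega(\Sigma)}{\sqrt n}+\frac{300\,\kappa\,\ell^{5/4}}{n^{3/4}}\right\}.$$

The first branch is the rate implicit in [1]. The second is the main result.

For a null pair $(p_0,q_0)$, let $\mathcal N(p_0,q_0)$ consist of the pairs $(p,q)$ for which $dp/dp_0$ and $dq/dq_0$ take values in $[3/4,5/4]$. In the next two statements, $\Sigma$, $\sigma$ and $\kappa$ refer to $(p_0,q_0)$.

**Theorem 2 (Lower Bound).** Fix any $n$, $h$ and null pair $(p_0,q_0)$. Every test that rejects with probability at most $\alpha$ at $(p_0,q_0)$ has power less than $1-\beta$ at some pair in $\mathcal N(p_0,q_0)$ with

$$d^k(h)\ge\frac{\omega(\Sigma)}{9\sqrt n}-\frac{\kappa\ell}{n}.$$

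The test in Theorem 2 may depend on $(p_0,q_0)$ and need not be valid anywhere else. Let $r_n^*$ be the infimum of the $r$ for which such a test has power at least $1-\beta$ at all pairs in $\mathcal N(p_0,q_0)$ with $d^k(h)\ge r$.

**Corollary 3 (Instance Optimality).** If $\sigma>0$ and $n\ge(300\kappa/\sigma)^4\ell^5$, then

$$\frac{\omega(\Sigma)}{10\sqrt n}\le r_n^*\le\frac{14\,\omega(\Sigma)}{\sqrt n}.$$

OBeT attains the upper bound simultaneously for all such null pairs.

For fixed $\alpha,\beta,\sigma$, the condition holds for every model once $n\ge e^{O(\sqrt d)}=N^{o(1)}$.

## 5 Examples and Results

This paper is theoretical, so we compare methods on examples that can be solved.

**Linear models.** Let $h$ be linear and $L$ the squared error, with the data scaled so that $L\le1$. Then $g_S$ is an affine function of the indicator vector of $S$, so $D\le d$. By (1), OBeT detects drifts of order $\sigma\big((du)^{1/4}+\sqrt u\big)/\sqrt n$ once $n$ is polynomial in $d$, $u$ and $1/\sigma$.

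**A separation from TRIPODD.** Let $B=d-2$ and $c=B^{-1/4}/2$. Label the tested feature $x_*$ and the others $x_0,x_1,\dots,x_B$. Take

$$h(x)=x_*\max\{x_0,\;c(x_1+\dots+x_B)\},$$

with the absolute error as loss. Under $p_0=q_0$, let $y=0$ and $x_*=1$. Let $x_0$ be uniform on $\{1/2,1\}$, and let $(x_1,\dots,x_B)$ be an independent, uniformly random standard basis vector. The alternative $(p_0,q_{n,t})$ shifts the mean of $x_0$ by $t/\sqrt n$ and changes nothing else. Its drift size is $t/\sqrt n$.

**Proposition 4.** In this example:

1. For all large $n$, OBeT has power at least $1-\beta$ at $t=12\sqrt u$.
2. Suppose a test rejects when $\widehat c_n^k(h)>T_n$. Suppose that under $(p_0,q_0)$ it has asymptotic level at most $\alpha$ and $T_n/\sqrt n$ converges in probability to a constant. If $d$ exceeds an absolute constant, its limiting power at $t=B^{1/4}/8$ is at most $\alpha+8/\sqrt B$.

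Part 2 covers every consistent estimate of the null quantile, including the ideal bootstrap quantile. The loss therefore comes from the statistic itself.

## 6 Discussion and Analysis

**Effect of window size.** The constants are not optimized. In particular, $2^{50\sqrt d}$ improves on $D+1$ only for very large $d$. We do not know whether $\kappa$ can be replaced by a polynomial in $d$ for every model.

**Several features.** Running OBeT on each feature at level $\alpha/d$ ensures that, with probability at least $1-\alpha$, no null feature is reported. This replaces $u$ by $u+\log d$. All our guarantees concern a single pair of windows.

**Time complexity.** Step 3 involves a convex feasibility problem over measures in dimension $N$. We make no claim of computational efficiency.

## 7 Conclusions

We have replaced the consistency theorem of [1] by matching finite-sample bounds that hold model by model and distribution by distribution. A single test attains them, and it needs only a subexponential number of samples to adapt to the dependence among exponentially many subset risks. Polynomial window sizes for all models, and efficient algorithms, remain open.

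## 8 Appendix

We use four standard facts. PSD means positive semidefinite.

- **(F1)** If $H_1,H_2$ are PSD kernels, then $e^{H_1+H_2}-e^{H_1}$ is PSD by the Schur product theorem. Hence $\mathbb Ee^{(H_1+H_2)(X,X')}\ge\mathbb Ee^{H_1(X,X')}$ for i.i.d. $X,X'$.
- **(F2)** For independent $a,b$, we have $(\mathbb Ee^{\langle a,b\rangle})^2\le\mathcal E(a)\mathcal E(b)$. This is Cauchy–Schwarz for a PSD kernel.
- **(F3)** For $s\ge1$, Jensen's inequality gives $\mathcal E(a/s)\le\mathcal E(a)^{1/s^2}$.
- **(F4)** Take a finitely supported law on $\{\|\vartheta\|_\infty\ge r\}$. Assign each atom to a signed coordinate at which it reaches $r$, and replace each class by its barycenter. The new law lives on the same set and has at most $2N$ atoms. Expectations of convex functions do not increase. Its *heavy* atoms, those of mass at least $1/(4N)$, have total mass at least $1/2$.

### 8.1 Properties of the overlap width

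**Lemma 5.**

1. If $\Sigma\preceq c\Gamma$, then $\omega(\Sigma)\le\sqrt c\,\omega(\Gamma)$.
2. $\omega(\Sigma)\ge\sigma\sqrt u$.
3. Split the coordinates into at most two groups. If the corresponding principal submatrices have ranks $D_i$ and largest diagonal entries $\sigma_i^2$, then $\omega(\Sigma)^2\le\max_i\sigma_i^2(6u+3\sqrt{D_iu})$.

*Proof.* For part 1, rescaling reduces to $c=1$. Given $a$, put $\tilde a=\Gamma^+\Sigma a$, where $\Gamma^+$ is the pseudoinverse. Then $\Gamma\tilde a=\Sigma a$. Since $\Sigma\Gamma^+\Sigma\preceq\Sigma$, (F1) shows that the $\Gamma$-energy of $\tilde a$ is at most $\mathcal E(a)$.

For part 2, assume $\sigma>0$ and take the constant vector $a=\sqrt u\,e_S/\sigma$, where $\Sigma_{SS}=\sigma^2$.

For part 3, let $a$ be admissible for some $r>0$, and put $X=\Sigma^{1/2}a$. For some group $i$, the norm $\|\Sigma a\|_\infty$ is attained in that group with probability at least $1/2$. On this event $|PX|^2\ge r^2/\sigma_i^2$, where $P$ projects onto the span of the $\Sigma^{1/2}e_S$ in the group. Apply the Euclidean form of (F2) to $X$ and $\sqrt s\,PG$, where $G$ is standard Gaussian and $s\le1/2$. This gives

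$$\tfrac14e^{sr^2/\sigma_i^2}\le e^u(1-s^2)^{-D_i/2}\le e^{u+D_is^2}.$$

Thus $r^2/\sigma_i^2\le2u/s+D_is$. Choose $s=\min\{1/2,\sqrt{u/D_i}\}$. ∎

### 8.2 Bounded surrogates

Fix any $\Lambda>0$, and define

$$\rho=\frac{7\ell\kappa}\Lambda,\qquad V(\vartheta)=\max_{a\in B_\Lambda}\big(2a\cdot\vartheta-\langle a,a\rangle\big).$$

The next lemma replaces a drift direction by one with bounded coefficients. It also ensures that a bet on the replacement remains effective against the original directions.

**Lemma 6.** On $\{\vartheta:V(\vartheta)\le6\ell\}$ there are a map $\vartheta\mapsto b(\vartheta)\in B_\Lambda$ and a PSD kernel $H$ such that, with $b=b(\vartheta)$ and $b'=b(\vartheta')$,

$$\|\Sigma b-\vartheta\|_\infty\le\rho,\qquad \tfrac12(b\cdot\vartheta'+b'\cdot\vartheta)\ge\langle b,b'\rangle+H(\vartheta,\vartheta')-u.\tag2$$

Consequently, if $\vartheta,\vartheta'$ are i.i.d. and finitely supported on this set, then

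$$\mathbb E\,e^{b\cdot\vartheta'}\ge e^{-u}\mathcal E(b).\tag3$$

*Proof.* By symmetry and convexity, $\mathbb Ee^{b\cdot\vartheta'}\ge\mathbb Ee^{(b\cdot\vartheta'+b'\cdot\vartheta)/2}$. So (3) follows from (2) and (F1). We prove (2) by two constructions, one for each term in the definition of $\kappa$.

**First construction: $\kappa=2^{50\sqrt d}$.** Let $J=\lceil50\sqrt d\rceil$ and $\Lambda_j=2^{j-J}\Lambda$ for $1\le j\le J$. Let $a_j$ maximize $2a\cdot\vartheta-\langle a,a\rangle$ over $B_{\Lambda_j}$, with maximal value $V_j$. Set $a_0=0$ and $V_0=0$, and write

$$r_j=\vartheta-\Sigma a_j,\qquad v_j=a_j-a_{j-1},\qquad \eta_j=\Lambda_j\|r_j\|_\infty .$$

First-order optimality gives $a_j\cdot r_j=\eta_j$. Since $\|a_{j-1}\|_1\le\Lambda_j/2$,

$$V_j-V_{j-1}=2v_j\cdot r_j+\langle v_j,v_j\rangle\ge\eta_j .$$

Summing over $j$ gives

$$\sum_{j=1}^J\eta_j\le V(\vartheta)\le6\ell.\tag4$$

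Put $\phi_j=\pi(j-1)/(2J)$, $w_j=\cos^2\phi_j$ and $s_j=\sin\phi_j\cos\phi_j$. Define

$$b=\sum_{j=1}^Jw_jv_j,\qquad f=\sum_{j=1}^Js_jv_j .$$

Since $1=w_1\ge\dots\ge w_{J+1}=0$, the vector $b=\sum_j(w_j-w_{j+1})a_j$ is a convex combination of the $a_j$. Hence $b\in B_\Lambda$ and

$$\|\Sigma b-\vartheta\|_\infty\le\max_j\|r_j\|_\infty\le6\ell/\Lambda_1\le\rho .$$

Primes denote the same objects built from $\vartheta'$. We use the decomposition $\vartheta=\Sigma a_J+r_J$ with $a_J=\sum_jv_j$, together with the identity

$$\tfrac12(w_i+w_j)=w_iw_j+s_is_j+\tfrac12\sin^2(\phi_i-\phi_j).$$

They give

$$\begin{aligned}\tfrac12(b\cdot\vartheta'+b'\cdot\vartheta)={}&\langle b,b'\rangle+\langle f,f'\rangle\\&+\tfrac12\sum_{i,j}\sin^2(\phi_i-\phi_j)\langle v_i,v_j'\rangle+\tfrac12(b\cdot r_J'+b'\cdot r_J).\end{aligned}\tag5$$

Take $H=\langle f,f'\rangle$. It remains to bound the second line of (5).

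We have $\|v_i\|_1\le2\Lambda_i$ and $\Sigma v_j'=r_{j-1}'-r_j'$ for $j\ge2$. So for $i<j$,

$$|\langle v_i,v_j'\rangle|\le4\cdot2^{i-j}(\eta_{j-1}'+\eta_j').$$

The symmetric bound holds for $i>j$. Using (4) and $\sum_{t\ge1}t^22^{-t}=6$, we get

$$\sum_{i,j}(i-j)^2|\langle v_i,v_j'\rangle|\le48\cdot12\ell .$$

Since $\frac12\sin^2(\phi_i-\phi_j)\le\pi^2(i-j)^2/(8J^2)$, the double sum in (5) contributes at most $72\pi^2\ell/J^2$ in absolute value.

Next, $w_i\le\pi^2(J+1-i)^2/(4J^2)$ and $\sum_{t\ge0}(t+1)^22^{-t}=12$. Therefore

$$|b\cdot r_J'|\le2\eta_J'\sum_iw_i2^{i-J}\le\frac{6\pi^2\eta_J'}{J^2}\le\frac{36\pi^2\ell}{J^2},$$

and the same bound holds for $b'\cdot r_J$. The total error is at most $108\pi^2\ell/J^2$. This is at most $u$, because $\ell\le2du$ and $J^2\ge2500d$.

**Second construction: $\kappa=D+1$.** Choose a set $I$ of $D$ coordinates maximizing $\det\Sigma_{II}$. By Cramer's rule, for every $S$ there are coefficients $|c_{Si}|\le1$ such that $\zeta_S=e_S-\sum_{i\in I}c_{Si}e_i$ lies in the kernel of $\Sigma$. Substituting $\pm\Lambda\zeta_S/(D+1)$ in the definition of $V$ gives

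$$|\zeta_S\cdot\vartheta|\le3\ell(D+1)/\Lambda .$$

If $D=0$, take $b=0$ and $H=0$. Otherwise let $\lambda=4\ell D/\Lambda^2$, and let $b$ be supported on $I$ with $(\Sigma_{II}+\lambda\,\mathrm{Id})b_I=\vartheta_I$. Then $b\cdot\vartheta'=\langle b,b'\rangle+\lambda\,b\cdot b'$, so we may take $H=\lambda\,b\cdot b'$.

If $\|b\|_1>\Lambda$, substituting $sb$ with $s=\Lambda/\|b\|_1$ would give

$$V(\vartheta)\ge2s\lambda\|b\|_2^2\ge2s\lambda\|b\|_1^2/D>8\ell,$$

a contradiction. Hence $b\in B_\Lambda$. Finally, $\vartheta-\Sigma b$ equals $\lambda b$ on $I$, so

$$|(\vartheta-\Sigma b)_S|\le|\zeta_S\cdot\vartheta|+\lambda\|b\|_1\le7\ell(D+1)/\Lambda .\qquad∎$$

### 8.3 Existence of witnesses

**Lemma 7.** Let $r=3\omega(\Sigma)+2\rho$. There is a measure $\mu$ on $B_\Lambda$ with $\iint e^{\langle b,b'\rangle}d\mu\,d\mu\le1$ and $\int e^{b\cdot\vartheta}d\mu\ge e^{3u}$ whenever $\|\vartheta\|_\infty\ge r$.

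*Proof.* The measures satisfying the first condition form a convex set, because the kernel is PSD. This set is weakly compact, because the kernel is continuous and bounded below by a positive constant.

By compactness it suffices to treat finitely many $\vartheta$. By the minimax theorem it then suffices to show the following: for each finitely supported law $\nu$ on $\{\|\vartheta\|_\infty\ge r\}$, some $\mu$ in this set satisfies

$$\iint e^{b\cdot\vartheta}\,d\mu\,d\nu\ge e^{3u}.\tag6$$

The integrand is convex in $\vartheta$, so by (F4) we may assume that $\nu$ has at most $2N$ atoms.

Suppose first that a heavy atom has $V(\vartheta)>6\ell$, attained at $a$. Let $\mu$ put mass $e^{-\langle a,a\rangle/2}$ on $a$. The left side of (6) is then at least $e^{V(\vartheta)/2}/(4N)\ge e^{3u}$.

Otherwise, draw $\vartheta$ from $\nu$ conditioned on the heavy atoms, and let $b=b(\vartheta)$ be given by Lemma 6. Then $\|\Sigma b\|_\infty\ge3\omega(\Sigma)+\rho$. Thus $b/3$ violates the energy constraint in Definition 3.1, and (F3) gives $\mathcal E(b)>e^{9u}$. Let $\mu$ be the law of $b$ divided by $\sqrt{\mathcal E(b)}$. By (3), the left side of (6) is at least

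$$\tfrac12e^{-u}\sqrt{\mathcal E(b)}\ge\tfrac12e^{7u/2}\ge e^{3u}.\qquad∎$$

### 8.4 Moments of the statistic

**Lemma 8.** Let $\mu\ne0$ be a fixed finite measure on $B_\Lambda$, and write $a=b/\sqrt{6m}$. If $1+a\cdot\theta>0$ on $B_\Lambda$, then

$$\mathbb E\,\frac1{Q(\mu,M)}\le\left(\int(1+a\cdot\theta)^m\,d\mu\right)^{-2}.$$

If $\theta=0$, then $\mathbb EQ(\mu,M)=\iint(1+b^\top Mb'/m)^m\,d\mu\,d\mu$.

*Proof.* The second claim follows from independence, since $\mathbb EK^M_W=1+6a^\top Ma'$ when $\theta=0$.

For the first, define for $0\le j\le m$

$$\Psi_j=\iint(1+a\cdot\theta)^{m-j}(1+a'\cdot\theta)^{m-j}\prod_{t=m+1}^{m+j}K^M_{W_t}\,d\mu\,d\mu .$$

Then $\Psi_m=Q(\mu,M)$, and $\Psi_0>0$ is the square of the integral in the statement. We show that $\Psi_j$ stays positive and that $1/\Psi_j$ is a supermartingale.

Condition on the first $j<m$ observations in the product. On continuous functions of $b$, consider the bilinear form

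$$(F,G)=\frac1{\Psi_j}\iint F(b)G(b')\,(1+a\cdot\theta)^{m-j-1}(1+a'\cdot\theta)^{m-j-1}\prod_{t=m+1}^{m+j}K^M_{W_t}\,d\mu\,d\mu .$$

It is PSD, because each $K^M_w$ is a PSD kernel. Denote its seminorm by $\|\cdot\|$.

Let $F_w(b)=a\cdot w$, and let $W$ be the next observation. Put

$$E=1+F_\theta,\qquad \xi=F_W-F_\theta,\qquad v=\mathbb E\|F_W\|^2=\|F_\theta\|^2+\mathbb E\|\xi\|^2 .$$

Then $\|E\|=1$. Since $a^\top Ma'=\mathbb E[F_W(b)F_W(b')]$,

$$\Psi_{j+1}/\Psi_j=\|E+\xi\|^2+\|F_W\|^2+4v .$$

The variable $x=(E,\xi)$ has mean zero and satisfies $x^2\le\|\xi\|^2$, so $\mathbb Ex^2\le v$. Also,

$$\|F_W\|^2+v\ge\|F_W\|^2+\|F_\theta\|^2\ge\tfrac12\|\xi\|^2 .$$

Therefore

$$\Psi_{j+1}/\Psi_j\ge y+3v,\qquad\text{where } y=1+2x+\tfrac32x^2\ge\tfrac13 .$$

The identity $(1-2x+3x^2)\,y=1+\frac12x^2(1+3x)^2$ gives $\mathbb E[1/y]\le1+3v$. The function $s\mapsto s/(1+3vs)$ is concave and increasing on $(0,\infty)$. By Jensen's inequality,

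$$\mathbb E\,\frac1{y+3v}\le\frac{1+3v}{1+3v+9v^2}\le1.\qquad∎$$

### 8.5 Proof of Theorem 1

**The coarse check.** Hoeffding's inequality and a union bound give

$$\mathbb P\big(\|\overline W-\theta\|_\infty>3\sqrt{\ell/n}\big)\le2^de^{-9\ell/8}\le e^{-u}.$$

So Step 1 has level at most $e^{-u}$. It has power at least $1-e^{-u}$ when $d^k(h)>6\sqrt{\ell/n}$. If $m<100\ell$, then $n<201\ell$, and the minimum in the theorem is its first term. Assume from now on that $m\ge100\ell$.

**The covariance estimate.** Let $\mathcal G$ be the event that every entry of $\widehat M-M$ is at most $9\sqrt{\ell/m}=\Lambda^{-2}$ in absolute value. The products $W_{t,S}W_{t,S'}$ lie in $[-4,4]$, and rounding costs at most $1/m$. Hence Hoeffding's inequality gives

$$\mathbb P(\mathcal G^c)\le2N^2e^{-2\ell}\le e^{-2u}.$$

On $\mathcal G$,

$$|b^\top(\widehat M-M)b'|\le1\qquad\text{for all }b,b'\in B_\Lambda.\tag7$$

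Since $\Lambda^2/m\le1/300$, both $K_w^M$ and $K_w^{\widehat M}$ are at least $2/3$ for $w\in[-2,2]^N$. By (7), they differ by at most $2/(3m)$, so their ratio in either order is at most $1+1/m$. Thus on $\mathcal G$,

$$e^{-1}Q(\mu,M)\le Q(\mu,\widehat M)\le e\,Q(\mu,M).\tag8$$

We now condition on a first half of the data for which $\mathcal G$ holds. This fixes $\mu$.

**Level.** Let $\theta=0$. By Lemma 8, (7) and the first witness condition,

$$\mathbb EQ(\mu,M)\le\iint e^{b^\top Mb'}d\mu\,d\mu\le e .$$

By (8) and Markov's inequality, Step 4 rejects with conditional probability at most $e^{2-2u}$. The total false alarm probability is at most

$$e^{-u}+e^{-2u}+e^{2-2u}\le2\alpha\beta\le\alpha .$$

**Power.** We may assume that $d^k(h)\le6\sqrt{\ell/n}$ and that $d^k(h)$ exceeds the second term of the minimum. The entries of $\theta\theta^\top$ are then at most $18\ell/m\le\Lambda^{-2}$ in absolute value. Together with (7), this gives $|b^\top(\widehat M-\Sigma)b'|\le2$ on $B_\Lambda$.

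The measure of Lemma 7, divided by $e$, is therefore a $(3\omega(\Sigma)+2\rho)$-witness for $\widehat M$. So the radius chosen in Step 3 satisfies $r\le3\omega(\Sigma)+3\rho$. Since $\rho=21\kappa\ell^{5/4}m^{-1/4}$ and $m\ge0.49n$,

$$\sqrt{6/m}\;r\le\frac{11\,\omega(\Sigma)}{\sqrt n}+\frac{300\,\kappa\,\ell^{5/4}}{n^{3/4}}<\|\theta\|_\infty .$$

The second witness condition thus applies to $\vartheta=\sqrt{m/6}\,\theta$.

For $b\in B_\Lambda$ we have $m\,a\cdot\theta=b\cdot\vartheta$ and $m(a\cdot\theta)^2\le3\ell\Lambda^2/m\le1/30$. Using $1+s\ge e^{s-s^2}$ for $|s|\le1/2$, we obtain

$$\int(1+a\cdot\theta)^m\,d\mu\ge e^{2u-1/30}.$$

By (8), Lemma 8 and Markov's inequality,

$$\mathbb P\big(Q(\mu,\widehat M)<e^{2u}\big)\le e^{2u+1}\,\mathbb E\frac1{Q(\mu,M)}\le e^{2-2u}.$$

The total probability of a miss is at most $e^{-2u}+e^{2-2u}\le\beta$. ∎

### 8.6 Proof of Theorem 2

On a finite product of probability spaces, let $T$ be the Markov operator that independently resamples each coordinate with probability $1/2$. We include a proof of the following known type of inequality [15, 16].

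**Lemma 9.** For bounded $f,g\ge0$, we have $\mathbb E[f\,Tg]\ge(\mathbb E\sqrt f)^2(\mathbb E\sqrt g)^2$.

*Proof.* Consider one coordinate first. Normalize so that $\sqrt f$ and $\sqrt g$ have mean one, and let $s,t$ be their standard deviations. Then $\mathbb E[fg]\ge(\mathbb E\sqrt{fg})^2\ge1-2st$, while $\mathbb Ef\,\mathbb Eg=(1+s^2)(1+t^2)\ge1+2st$. The average of these two quantities is $\mathbb E[f\,Tg]$.

For several coordinates, condition on the first coordinate and its noisy copy, and apply the induction hypothesis to the rest. Then apply the one-coordinate case to $(\mathbb E_{\rm rest}\sqrt f)^2$ and $(\mathbb E_{\rm rest}\sqrt g)^2$. ∎

If $\omega(\Sigma)=0$, the pair $(p_0,q_0)$ itself proves the theorem. So assume $\omega(\Sigma)>0$.

**A bounded prior.** Choose $a$ with $\|\Sigma a\|_\infty\ge\frac89\omega(\Sigma)$ and $\mathcal E(a)\le e^u$. Replace $a$ by its conditional means on the classes that (F4) defines for $\Sigma a$. The energy does not increase, because $e^{\langle a,a'\rangle}$ is convex in each argument.

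Each heavy atom satisfies $(4N)^{-2}e^{\langle a,a\rangle}\le e^u$, so $V(\Sigma a)\le\langle a,a\rangle\le6\ell$. Condition on the heavy atoms. The energy is now at most $4e^u$.

Apply Lemma 6 with $\Lambda=\sqrt n$, and set $b=b(\Sigma a)$. By (3) and (F2),

$$e^{-u}\mathcal E(b)\le\mathbb Ee^{\langle b,a'\rangle}\le\sqrt{4e^u\,\mathcal E(b)} .$$

Hence $\mathcal E(b)\le4e^{3u}\le e^{4u}$. By (F3) and (2),

$$\mathcal E(b/4)\le e^{u/4},\qquad \|b\|_1\le\sqrt n,\qquad \|\Sigma b\|_\infty\ge\tfrac89\omega(\Sigma)-\frac{7\ell\kappa}{\sqrt n}.\tag9$$

**The alternatives.** For $0\le s\le1/4$, define a pair of distributions by

$$\frac{dp_{b,s}}{dp_0}=1+\frac{s\,b\cdot(g-\mathbb E_{p_0}g)}{\sqrt n},\qquad \frac{dq_{b,s}}{dq_0}=1-\frac{s\,b\cdot(g-\mathbb E_{q_0}g)}{\sqrt n}.$$

These densities lie in $[1-2s,1+2s]$, and the pair has $\theta=s\Sigma b/\sqrt n$. For $s=1/8$, it belongs to $\mathcal N(p_0,q_0)$, and by (9) its drift is at least the quantity in the theorem.

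Let $Z_s$ be the likelihood ratio of all $2n$ observations, averaged over $b$. Write $\mathbb E_0$ for expectation under $(p_0,q_0)$. Then $Z_{1/8}=TZ_{1/4}$. By independence, $1+x\le e^x$ and (9),

$$\chi:=\mathbb E_0Z_{1/4}^2=\mathbb E\left(1+\frac{b^\top(\operatorname{Cov}_{p_0}g)\,b'}{16n}\right)^n\left(1+\frac{b^\top(\operatorname{Cov}_{q_0}g)\,b'}{16n}\right)^n\le e^{u/4}.$$

**The contradiction.** Suppose a test $\psi\in[0,1]$ has $\mathbb E_0\psi\le\alpha$ and power at least $1-\beta$ at all the pairs with $s=1/8$. Since $T$ is a contraction in $L^2$, Cauchy–Schwarz gives

$$(1-\beta)^2\le(\mathbb E_0[\psi\,TZ_{1/4}])^2\le\alpha\chi .$$

Hölder's inequality and $\mathbb E_0Z_{1/4}=1$ give $(\mathbb E_0\sqrt{Z_{1/4}})^2\ge1/\chi$. By Lemma 9,

$$\beta\ge\mathbb E_0[(1-\psi)\,TZ_{1/4}]\ge(1-\alpha)^2/\chi .$$

Multiplying the resulting lower bounds on $\alpha$ and $\beta$ gives

$$\alpha\beta\ge(3/4)^4\chi^{-2}\ge\tfrac{81}{256}\sqrt{\alpha\beta}.$$

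This contradicts $\sqrt{\alpha\beta}\le1/4$. ∎

### 8.7 Proofs of Corollary 3 and Proposition 4

*Proof of Corollary 3.* Every pair in $\mathcal N(p_0,q_0)$ has covariance matrix $\preceq\frac54\Sigma$. Its rank is therefore at most $D$, and by Lemma 5 its overlap width is at most $\sqrt{5/4}\,\omega(\Sigma)$. The condition on $n$, together with $\sigma\le\min\{\sqrt2,\omega(\Sigma)\}$, gives

$$\frac{300\kappa\ell^{5/4}}{n^{1/4}}\le\omega(\Sigma),\qquad \frac{\kappa\ell}{\sqrt n}\le\frac{\omega(\Sigma)}{90}.$$

Substitute these bounds into Theorems 1 and 2. ∎

*Proof of Proposition 4.* We have $g_S=-x_0$ if $0\in S$, and $g_S=-c\sum_{j\in S}x_j$ otherwise. Under each pair considered, the first group of coordinates has rank at most one and variance at most $1/8$. The second has rank at most $B$ and variances at most $1/(8\sqrt B)$. Lemma 5 gives $\omega(\Sigma)^2\le(6u+3\sqrt u)/8\le u$. Part 1 now follows from Theorem 1.

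For part 2, the central limit theorem shows that under $(p_0,q_{n,t})$,

$$\widehat c_n^k(h)/\sqrt n\;\Rightarrow\;\max\{|G_0+t|,\,Y\},\qquad Y=\frac c2\sum_{j=1}^B|G_j| .$$

Here $G_0\sim N(0,1/8)$. The vector $(G_1,\dots,G_B)$ is centered Gaussian, with coordinates that sum to zero and have variance $2(B-1)/B^2$. Thus

$$\mathbb EY=c\sqrt{(B-1)/\pi}\sim\frac{B^{1/4}}{2\sqrt\pi}.$$

The variable $Y$ is a maximum of centered Gaussian variables with variances at most $1/8$. So $\operatorname{Var}Y\le1/8$ by the Gaussian Poincaré inequality.

Let $t_*$ be the limit of $T_n/\sqrt n$ under the null pair. The level condition gives $\mathbb P(Y>t_*)\le\alpha\le1/4$. Since $2\sqrt\pi<4$, this forces $t_*\ge B^{1/4}/4$ for large $B$.

The alternatives are contiguous to the null pair, so $T_n/\sqrt n\to t_*$ under them as well. At $t=B^{1/4}/8$, Chebyshev's inequality bounds the limiting power by

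$$\mathbb P(Y>t_*)+\mathbb P\big(|G_0|>B^{1/4}/8\big)\le\alpha+8/\sqrt B.\qquad∎$$

## References

1. P. Panda, K. S. Srinivas, V. N. Balasubramanian and G. Sinha. Interpretable model drift detection. *CODS-COMAD*, 2024. arXiv:2503.06606.
2. A. Catav et al. Marginal contribution feature importance. *ICML*, 2021. arXiv:2010.07910.
3. V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics*, 2013.
4. K. Xue and F. Yao. Distribution and correlation-free two-sample test of high-dimensional means. *Annals of Statistics*, 2020.
5. Z.-Y. Su. Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.
6. Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
7. Adaptive minimax detection of heterogeneous Gaussian blocks. arXiv:2612.47594.
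8. P. Abdalla, G. Paouris and R. Vershynin. On the geometry of Gaussian mean shift detection. arXiv:2611.14264.
9. G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 2017.
10. S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. *Annals of Statistics*, 2019.
11. J. Lam-Weil, A. Carpentier and B. K. Sriperumbudur. Local minimax rates for closeness testing of discrete distributions. arXiv:1902.01219.
12. I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 2024.
13. Multivariate betting: leveraging the covariance for sequential mean testing. arXiv:2612.14533.
14. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP, Probabilités et Statistiques*, 2012.
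15. C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 1982.
16. E. Mossel, K. Oleszkiewicz and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 2013.
17. H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon. *Schrödinger Operators*. Springer, 1987.
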